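# A Tight Exponent for Adversarial Robust Reject Option Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier for a high-risk task should withstand perturbed inputs and be able to abstain. We determine how much computation it takes to learn one from arbitrary data on the unit ball. The benchmark is the best reject option classifier, attacked at $l_2$ radius $\gamma$, that depends on $r$ linear projections of the input. This covers linear classifiers, generalized linear models, and networks of any depth with $r$ first-layer units. The learner is attacked at a radius $\gamma'<\gamma$. For any number of classes and any rejection cost $d\le 1/2$, we match the benchmark in time polynomial in the dimension and exponential in $\tilde O(r^5/\sqrt{\gamma^2-\gamma'^2})$. The algorithm minimizes a sequence of convex surrogates, each built from earlier solutions. A statistical query lower bound shows that the dependence on the two radii is optimal up to logarithms, already for linear classifiers. We also show that no single convex surrogate on fixed features attains this exponent. Finally, with three classes and $d>1/2$, the time becomes doubly exponential in $r$ under the randomized Exponential Time Hypothesis.

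## 1. Introduction

Small changes to an input can change a classifier's prediction. Where mistakes are expensive, two safeguards are common: training against worst-case perturbations, and allowing the classifier to reject an input at a cost $d$. The resulting loss is discontinuous, so it is usually replaced by a surrogate.

Shah, Chaudhari and Manwani (2024) asked which surrogates ensure learning when both safeguards are present. They introduced the adversarial robust reject option loss $\ell_d^\gamma$ and studied it for binary linear classifiers. They gave negative calibration results for convex losses, proposed two non-convex candidates, and left generalized linear models and ReLU networks open.

Calibration is a pointwise property. It does not guarantee that the best robust risk in a hypothesis set is reached, and it says nothing about the time needed to reach it. This paper addresses those two goals directly. Following Diakonikolas, Kane and Manurangsi (2020), we evaluate the learner at a radius $\gamma'$ smaller than the benchmark's radius $\gamma$. Put

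$$\tau=\gamma-\gamma',\qquad \Delta=\sqrt{\gamma^2-\gamma'^2},\qquad\text{so that}\quad \gamma\tau\le\Delta^2\le2\gamma\tau .$$

Their algorithm for halfspaces takes time exponential in $1/\tau^2$. The usual method of approximating a threshold by a polynomial suggests the exponent $1/\tau$. We show that the true exponent is $1/\Delta$, which for fixed $\gamma$ is of order $1/\sqrt\tau$. The reason is that an attack can use up most of a margin only by pointing along the unknown classifier, and such an attack reveals part of that classifier.

#### Key Contributions

- We give a distribution-free agnostic learner for $\ell_d^\gamma$ with exponent $\tilde O(r^5/\Delta)$. It competes with every classifier of $r$ projections, for any number of classes, and certifies its robust loss at every example (Theorem 1).
- We prove a matching statistical query lower bound $2^{\Omega(1/\Delta)}$ (Theorem 3).
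- We show that a fixed convex surrogate needs $2^{\Omega(1/\tau)}$ features or precision $2^{-\Omega(1/\tau)}$ (Theorem 4). Adapting the surrogate is therefore necessary.
- We show that the condition $d\le1/2$ is a sharp computational threshold for three classes (Theorem 5).

## 2. Related Work

### 2.1 Surrogates for Robust Classification

Bao et al. (2020) showed that convex margin losses are not calibrated for robust linear classification. Awasthi et al. (2021) showed that no continuous margin loss is consistent for that hypothesis set without assumptions on the data. Over all measurable binary classifiers, Frank and Niles-Weed (2023) characterized the consistent margin losses, and Frank (2025) proved excess risk bounds. These works do not bound running time.

### 2.2 Algorithms for Robust Agnostic Learning

The closest distribution-free results are listed below. Each benchmark is evaluated at radius $\gamma$.

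| Work | Benchmark | Learner's radius | Exponent of running time |
|---|---|---|---|
| Shalev-Shwartz et al. (2011) | halfspaces | $0$ | $\tilde O(1/\gamma)$ |
| Chandrasekaran et al. (2024) | binary concepts of $r$ projections | $0$ | polynomial in $r$, $1/\gamma$, $1/\epsilon$ and surface area |
| Diakonikolas et al. (2020) | halfspaces, within a factor $1.01$ | $\gamma-\tau$ | $O(1/\tau^2)$ |
| Theorem 1 | all reject option classifiers of $r$ projections | $\gamma-\tau$ | $\tilde O(r^5/\sqrt{\gamma\tau})$ |

The learners of Diakonikolas et al. (2019, 2020) output a halfspace and use polynomially many samples. Ours has neither property. The 2019 paper asks for the fine-grained complexity of improper learning and for extensions to broader geometric classes. Lange and Vasilyan (2025) and Lange, Marcussen and Vasilyan (2026) study robust agnostic learning under assumptions on the marginal distribution.

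### 2.3 Reject Option Classification and Sources of the Techniques

The reject option goes back to Chow (1970). Our final thresholding step uses the generalized hinge loss of Bartlett and Wegkamp (2008). The range $d\le1/2$ also appears for multiclass surrogates in Ramaswamy et al. (2018).

The algorithm borrows several other ideas:

- localization (Awasthi, Balcan and Long, 2017) and its combination with polynomial approximation (Daniely, 2015);
- semidefinite robustness certificates (Raghunathan et al., 2018);
- reweighting of pseudo-expectations (Barak, Kelner and Steurer, 2015) and polynomial step functions inside them (Bafna et al., 2021);
- the determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2004);
- projection onto principal components, as in Diakonikolas et al. (2019).

The lower bounds use the correlation between majority and parity, as in Kalai et al. (2008), and a label coordinate that the attacker can erase, as in Bubeck et al. (2019). Theorem 4 is in the spirit of Daniely, Linial and Shalev-Shwartz (2014). Theorem 5 uses conflict graphs, as in Dai et al. (2023).

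## 3. Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the $l_2$ norm and $B(x,\gamma)$ for the closed ball. Examples $(x,y)$ come from an arbitrary distribution on $B(0,1)\times\mathcal Y$, where $B(0,1)\subset\mathbb R^n$ and $|\mathcal Y|=K\ge2$. Throughout, $0\le\gamma'<\gamma\le1$. The notation $\tilde O$ hides logarithmic factors, including powers of $\log(1/\epsilon)$.

### 3.2 Adversarial Robust Reject Option Loss

A classifier is a Borel map $h:\mathbb R^n\to\mathcal Y\cup\{\perp\}$. The loss $\ell_d(a,y)$ equals $0$ if $a=y$, equals $d$ if $a=\perp$, and equals $1$ otherwise. Define

$$\ell_d^\gamma(h;x,y)=\max_{z\in B(x,\gamma)}\ell_d(h(z),y),\qquad \mathcal R^\gamma(h)=\mathbb E\,\ell_d^\gamma(h;x,y).$$

A linear reject option classifier predicts $\operatorname{sign}(w\cdot z)$ when $|w\cdot z|>\rho$ and rejects otherwise. For these classifiers, $\ell_d^\gamma$ is the loss of Shah et al. (2024).

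### 3.3 Hypothesis Sets

For $r\le n$, let $\mathcal H_r$ consist of the classifiers $z\mapsto H(Wz)$, where $W\in\mathbb R^{r\times n}$ and $H$ is an arbitrary Borel map. By changing $H$, we may assume $WW^\top=I$. Put

$$\mathrm{OPT}_\gamma=\inf_{h\in\mathcal H_r}\mathcal R^\gamma(h).$$

Let $\mathrm{OPT}^{\rm lin}_\gamma$ be the same infimum over linear reject option classifiers.

### 3.4 Model of Computation

We count real arithmetic operations. A statistical query (Kearns, 1998) returns the mean of a chosen $[-1,1]$-valued function of $(x,y)$, up to an adversarial error called the tolerance.

## 4. Proposed Work: The Cost of Learning in the Adversarial Robust Reject Option Setting

**Theorem 1.** *Let $0<d\le1/2$ and $\epsilon,\delta\in(0,1/2)$. There is an algorithm that, for every distribution, returns with probability at least $1-\delta$ a deterministic classifier $\hat h$ and a function $U$ such that*

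$$\ell_d^{\gamma'}(\hat h;x,y)\le U(x,y)\ \text{ on }B(0,1)\times\mathcal Y,\qquad \mathbb E\,U\le\mathrm{OPT}_\gamma+\epsilon .$$

*In particular, $\mathcal R^{\gamma'}(\hat h)\le\mathrm{OPT}_\gamma+\epsilon$. Training, and each evaluation of $\hat h$ or $U$, take time*

$$\operatorname{poly}\big(n,K,\log\tfrac1\delta\big)\cdot\exp\left(O\left(\frac{r^5}{\sqrt{\gamma^2-\gamma'^2}}\,\log^2\frac{2r}{\epsilon\Delta}\right)\right).\tag{1}$$

*The algorithm uses only statistical queries, with inverse tolerance bounded by (1).*

**Corollary 2.**

*(a) No rejection. For $K=2$, time (1) suffices to find a classifier that never rejects and whose robust error at radius $\gamma'$ is at most $\epsilon$ above the best robust error in $\mathcal H_r$ at radius $\gamma$.*

*(b) Any width. Let $r=\min\{n,\lceil16B^2\rceil\}$. Consider any scores $F_y(Az)$ with $\|A\|_F\le B$ and each $F_y$ 1-Lipschitz. Then $\mathcal R^{\gamma'}(\hat h)$ is at most*

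$$\Pr\Big[\exists z\in B(x,\gamma):\ F_y(Az)\le1+\max_{y'\ne y}F_{y'}(Az)\Big]+\epsilon .$$

*(c) Equal radii. Fix a distribution and $\beta\in(0,1)$. For all $\gamma\in(0,1/2]$ outside a set of Lebesgue measure at most $\beta$, one obtains $\mathcal R^\gamma(\hat h)\le\mathrm{OPT}_\gamma+2\epsilon$ in time (1) with $\Delta$ replaced by $\sqrt{\gamma\epsilon\beta}$.*

### 4.1 Negative Result for Statistical Query Algorithms

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $K=2$, $0<d\le1/2$ and $\gamma\le1/4$, and let $\Delta$ be sufficiently small in terms of $d$. In some dimension $n=O(1/\Delta)$, no algorithm making at most $2^{c/\Delta}$ queries of tolerance $2^{-c/\Delta}$ achieves*

$$\mathcal R^{\gamma'}(\hat h)\le\mathrm{OPT}^{\rm lin}_\gamma+d\sqrt\Delta/3$$

*with probability at least $1/2$ on every distribution. The output $\hat h$ may be any classifier.*

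For fixed $r$ and $d$, and $\epsilon$ polynomially small in $\Delta$, the statistical query complexity therefore has exponent $\tilde\Theta(1/\Delta)$. Letting $\gamma'\to\gamma$ shows that some gap between the radii is needed in the worst case.

### 4.2 Negative Result for Fixed Convex Surrogates

A *fixed convex surrogate* consists of:

- an $M$-dimensional space $\mathcal F$ of Borel functions on $B(0,2)$ that contains the constants;
- a compact convex set $\mathcal T$ of score vectors, of diameter $B$;
- losses $\phi(\cdot,y)$ that are convex and 1-Lipschitz on the Euclidean space containing $\mathcal T$;
- a training radius $\gamma''\in[\gamma',1]$.

One minimizes $\mathbb E\sup_{z\in B(x,\gamma'')}\phi(f(z),y)$ over maps $f:B(0,2)\to\mathcal T$ with coordinates in $\mathcal F$. Any decision rule is then applied to $f(z)$.

**Theorem 4.** *Let $K=2$, $0<d\le1/2$, $\gamma\le1/4$ and $\tau\le1/17$. In some dimension $n=O(1/\tau)$, every fixed convex surrogate admits a distribution on which:*

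1. *a constant score has excess surrogate risk at most $B\sqrt M\,2^{-\Omega(1/\tau)}$;*
2. *every constant classifier has risk at least $\mathrm{OPT}^{\rm lin}_\gamma+d\sqrt\tau/2$.*

For fixed $\gamma$, the exponent $1/\tau$ is of the order of the square of the optimal exponent.

### 4.3 Negative Result When Rejection Is Expensive

**Theorem 5.** *Fix $d\in(1/2,1]$. Let $K=3$, $n=r$, $\gamma=0.34$, $\gamma'=0.31$ and $\epsilon=2^{-r}$. Under the randomized Exponential Time Hypothesis, no learner with training and prediction time $2^{2^{o(r)}}$ achieves $\mathcal R^{\gamma'}(\hat h)\le\mathrm{OPT}_\gamma+\epsilon$ with probability at least $2/3$ on every distribution.*

With the same parameters and $d\le1/2$, Theorem 1 takes time $2^{O(r^7)}$.

**NOTE:** The statements of Sections 4 and 5 are proved in the appendices.

## 5. Adaptive Convex Surrogates for $\ell_d^\gamma$

Suppose a unit vector $w$ has margin $\gamma$ at a positive example. Take a perturbation of length $\gamma'$ at angle $\varphi$ from $-w$. It leaves margin $\gamma-\gamma'\cos\varphi$, and the part of $w$ orthogonal to it has length $\sin\varphi$. By Cauchy–Schwarz,

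$$\gamma-\gamma'\cos\varphi\ \ge\ \Delta\sin\varphi .$$

So once the attack direction is known, the rest of $w$ only has to be resolved to relative accuracy $\Delta$. Polynomials of degree about $1/\Delta$ can do this.

We cannot search over attacks within our time budget. Instead, we solve a convex relaxation and extract from its solution a list that covers the directions in which an attack could succeed. We exclude these directions and solve again. Either the average of the solutions is robust and accurate, or a listed direction tells us more about the benchmark. In the second case we recurse.

### 5.1 Parameters and Projection

Set

$$\lambda=\frac{\Delta}{1000\,r^{3/2}},\quad \theta=\frac1{4r},\quad \nu=\epsilon\lceil4/\lambda\rceil^{-2r},\quad \eta=\frac{\lambda^2\nu}6,\quad t=\Big\lceil\frac{26}{\theta^2}\ln\frac{104}{\theta^2\nu}\Big\rceil,\quad \gamma_1=\gamma'+\frac\tau2 .$$

**Lemma 6.** *There are a set $J\subset[-2,2]$ of size $\lceil4/\lambda\rceil$ and explicit polynomials $(\pi_j)_{j\in J}$, of degree at most $k_0=O(\lambda^{-1}\log\frac1{\lambda\eta})$, that sum to $1$. On $[-2,2]$ they are nonnegative, and $\pi_j(s)\le\eta$ whenever $|s-j|>\lambda$.*

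Put $k=4rk_0+2t+4$. Let $G\subset\mathbb R^r$ be a grid that is a $\tau/8$-net of the ball of radius $3$. Let $\mathcal A$ be a $\theta/6$-net, in the $l_1$ norm, of the unit $l_1$ sphere of $\mathbb R^r$, contained in that sphere. We can take $|G|=(2r/\tau)^{O(r)}$ and $|\mathcal A|=(2r)^{O(r)}$. Put

$$T=\lceil|\mathcal A|(97r)^{r+1}/\epsilon\rceil .$$

Let $n_0=\lceil192r/(\epsilon\tau^2)\rceil$. Estimate $\Sigma=\mathbb E\,xx^\top$ by a symmetric matrix within $1/n_0$ in operator norm. Let $V$ be the span of its top $n_0$ eigenvectors, or $\mathbb R^n$ if $n\le n_0$. Write $\bar x\in\mathbb R^N$ for the orthonormal coordinates of the projection of $x$ onto $V$, followed by $r$ zeros. Then $N\le n_0+r$, and $x\mapsto\bar x$ is a linear contraction.

### 5.2 Cells and Positive Functionals

A *cell* is a list of pairs $(c_i,u_i)\in\mathbb R^r\times\mathbb R^N$, $i\le r$, such that:

- the $c_i$ form a basis and satisfy $\|c_i\|\le2r/\Delta$;
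- every standard basis vector is a combination of the $c_i$ with coefficients in $[-1,1]$.

For $W\in\mathbb R^{r\times N}$ and $\alpha\in\mathbb R^r$, put

$$\xi_i=W^\top c_i-u_i,\qquad \xi_\alpha=\sum_i\alpha_i\xi_i .$$

The cell *contains* $W$ if $WW^\top=I$ and $\|\xi_i\|\le1$ for all $i$. The *root* cell has the standard basis as its $c_i$ and has all $u_i=0$. It contains every $W$ with $WW^\top=I$.

Within a cell, we treat the entries of the $\xi_i$ as indeterminates. Then $W$ is an affine function of them. Let $\mathcal C_m$ be the convex cone generated by the polynomials

$$P^2\prod_{i\in I}(1-\|\xi_i\|^2),\qquad I\subseteq\{1,\dots,r\},$$

of degree at most $m$. A linear functional on polynomials of degree at most $k$ is *positive* if it is nonnegative on $\mathcal C_k$. Positivity amounts to $2^r$ semidefinite constraints.

For $z\in\mathbb R^N$ with $\|z\|\le2$ and $j\in J^r$, define

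$$\Pi_j^z=\prod_{i\le r}\pi_{j_i}(\xi_i\cdot z).$$

Let $v(z,j)\in\mathbb R^r$ solve $c_i\cdot v=u_i\cdot z+j_i$ for all $i$. Let $g(z,j)$ be the nearest point of $G$, with ties broken in a fixed order. Informally, $\Pi_j^z$ is a soft indicator that $Wz$ is close to $v(z,j)$. The error region is

$$\mathcal E=\{e\in\mathbb R^r:\ |c_i\cdot e|\le\lambda\text{ for all }i\}.$$

By the definition of a cell, every $e\in\mathcal E$ has $\|e\|\le r^{3/2}\lambda=\Delta/1000$. For $g,g'\in G$, write

$$g\sim g'\quad\text{if}\quad\|g'-g-e\|\le\gamma_1+\tau/4\ \text{ for all }e\in\mathcal E .$$

It suffices to check this at the $2^r$ vertices of $\mathcal E$.

### 5.3 The Surrogate of a Cell

The variables are positive functionals $\tilde{\mathbb E}$, $\Lambda_{g,a}$ and $\Gamma_{g,y}$, for $g\in G$, $a\in\mathcal Y\cup\{\perp\}$ and $y\in\mathcal Y$. They stand for the matrix $W$, the decision at $g$, and the robust loss at $g$. Given a list $\mathcal L$ of pairs $(\alpha,m)\in\mathcal A\times\mathbb R^N$, the constraints are:

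- **(P1)** $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[P\,(WW^\top-I)]=0$ whenever $\deg P\le k-2$.
- **(P2)** $\sum_a\Lambda_{g,a}=\tilde{\mathbb E}$ for every $g$.
- **(P3)** $\tilde{\mathbb E}-\Gamma_{g,y}$ is positive, and $\Gamma_{g,y}-\sum_a\ell_d(a,y)\Lambda_{g',a}$ is positive whenever $g\sim g'$.
- **(P4)** $\tilde{\mathbb E}[P\,(\|\xi_\alpha-m\|^2-4\theta^2)]\ge0$ for all $P\in\mathcal C_{k-2}$ and $(\alpha,m)\in\mathcal L$.

A feasible point defines a probability vector over decisions and a surrogate loss:

$$p_a(z)=\sum_j\Lambda_{g(z,j),a}[\Pi_j^z],\qquad q(x,y)=\sum_j\Gamma_{g(x,j),y}[\Pi_j^x].$$

Minimizing $\mathbb E\,q(\bar x,y)$ is a semidefinite program.

### 5.4 Adversarial Training Using the Cell Surrogates

Fix a multiset $S\subset\{\pm1\}^N$ of size $O(N^2)$ that is closed under negation and whose uniform distribution is 4-wise independent (Alon, Babai and Itai, 1986). The *basic polynomials* for $\alpha$ are

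$$1,\qquad 1-\|\xi_\alpha\|^2,\qquad (1+\sigma\cdot\xi_\alpha)^2\quad(\sigma\in S).$$

Call $\alpha\in\mathcal A$ *active* in a cell if $\|\sum_i\alpha_ic_i\|\le1/\Delta$. Starting with the root, apply Steps 1 and 2 to every cell that is created.

**Step 1 (solve and exclude).** Estimate the linear objective of the cell to within $\epsilon$, uniformly over the points satisfying (P1)–(P3). Start with $\mathcal L$ empty and perform $T$ rounds, stopping early if a program is infeasible. In each round, minimize the estimated objective. Then add to $\mathcal L$ the pair

$$\big(\alpha,\ \tilde{\mathbb E}[Q\xi_\alpha]/\tilde{\mathbb E}[Q]\big)$$

for every active $\alpha$ and every product $Q$ of $t$ basic polynomials for $\alpha$ with $\tilde{\mathbb E}[Q]>0$.

**Step 2 (refine).** For each $(\alpha,m)$ in the final list, form the pair

$$(c,u)=2r\Big(\sum_i\alpha_ic_i,\ m+\sum_i\alpha_iu_i\Big).\tag{2}$$

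Among this pair, the cell's pairs and the root's pairs, choose $r$ pairs whose first components have the largest absolute determinant. They form a *child*. By Cramer's rule and the activity of $\alpha$, the child is a cell.

**Step 3 (average and threshold).** Among the cells that completed $T$ rounds, choose one with the least average estimated value. Let $\bar p$ and $\bar q$ be the averages of $p$ and $q$ over its rounds. For $y\in\mathcal Y$, put

$$f_y(z)=\bar p_y(\bar z)-\sum_{y'\in\mathcal Y\setminus\{y\}}\bar p_{y'}(\bar z).$$

For $\rho\in[0,1]$, let $h_\rho(z)=y$ if $\|z\|\le2$ and $f_y(z)>\rho$, and let $h_\rho(z)=\perp$ if there is no such label. With $q^+(x,y)=\bar q(\bar x,y)+2\epsilon$, put

$$U_\rho=d\,\mathbb 1_{\{q^+\ge d(1-\rho)\}}+(1-d)\,\mathbb 1_{\{q^+>d+(1-d)\rho\}} .$$

Estimate $\mathbb E\,U_\rho$ to within $\epsilon$ for each multiple $\rho\in(0,1]$ of $1/\lceil1/\epsilon\rceil$. Return the pair $(h_\rho,U_\rho)$ with the least estimate.

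### 5.5 Analysis of the Surrogates

The first lemma is the main step. It says that the averaged surrogate bounds the loss under every attack.

**Lemma 7.** *Suppose a cell completes $T$ rounds. Then for all $x,z\in\mathbb R^N$ with $\|x\|\le1$ and $\|z-x\|\le\gamma'$, and for all $y$,*

$$\sum_a\ell_d(a,y)\,\bar p_a(z)\le\bar q(x,y)+2\epsilon .$$

**Lemma 8.** *The tree of cells has depth at most $r\log_2(2r/\Delta)$. If all estimates are accurate, then for every $h\in\mathcal H_r$ some cell completes $T$ rounds with every estimated value at most $\mathcal R^\gamma(h)+3\epsilon$.*

**Lemma 9.** *If $d\le1/2$, then $h_\rho$ is well defined, $\ell_d^{\gamma'}(h_\rho;x,y)\le U_\rho(x,y)$, and $\int_0^1U_\rho\,d\rho\le q^+$.*

## 6. Conclusion and Future Work

Convex surrogates can ensure learning in the adversarial robust reject option setting if they are lifted and adapted to the data. For classifiers of a fixed number of projections, the optimal statistical query exponent is $1/\sqrt{\gamma^2-\gamma'^2}$, up to logarithms.

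The algorithm is theoretical, and its sample bound is as large as its time bound. The lower bound in Theorem 3 concerns accuracy of order $\sqrt\Delta$, so the exponent at constant accuracy remains open. So do the best dependence on $r$ and the exponents for other norms.

## Appendix A. Proof of Lemma 6 and Properties of the Cones

**Proof of Lemma 6.** Let $m$ be the least odd integer with $m\ge32/\lambda$. With $T_m$ the Chebyshev polynomial, $\psi(s)=(T_m(s)/(ms))^2$ is a polynomial. Since $|T_m(\sin\varphi)|=|\sin m\varphi|$, we have $\psi\ge4/\pi^2>1/4$ for $|s|\le1/m$, and $\psi\le1/16$ for $4/m\le|s|\le1$.

Put $l=\lceil\log_4(m/\eta)\rceil$ and

$$\Psi(s)=\int_{-1}^{s/4}\psi^l\Big/\int_{-1}^1\psi^l .$$

On $[-4,4]$, the polynomial $\Psi$ increases from $0$ to $1$. Its denominator is at least $(2/m)4^{-l}$. Hence $\Psi\le\eta$ on $[-4,-\lambda/2]$ and $\Psi\ge1-\eta$ on $[\lambda/2,4]$.

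Divide $[-2,2]$ into $\lceil4/\lambda\rceil$ equal intervals, and let $J$ be the set of their midpoints. For the interval $[a,b]$ with midpoint $j$, put $\pi_j(s)=\Psi(s-a)-\Psi(s-b)$. Replace the first term by $1$ when $a=-2$, and the second by $0$ when $b=2$.

The sum telescopes to $1$, and each $\pi_j$ is nonnegative on $[-2,2]$. If $|s-j|>\lambda$, then $s$ is more than $\lambda/2$ away from $[a,b]$, so $\pi_j(s)\le\eta$. The degree is at most $2lm$. ∎

The following facts are used throughout.

**(C1)** We have $\mathcal C_m\mathcal C_{m'}\subseteq\mathcal C_{m+m'}$. If $P,1-P\in\mathcal C_m$ and $P',1-P'\in\mathcal C_{m'}$, then $1-PP'=(1-P)+P(1-P')\in\mathcal C_{m+m'}$.

**(C2)** If $\|b\|\le1$, then $1-b\cdot\xi_i\in\mathcal C_2$. Indeed, twice this polynomial equals $\|\xi_i-b\|^2+(1-\|\xi_i\|^2)+(1-\|b\|^2)$.

**(C3)** If $\|\alpha\|_1\le1$, then $1-\|\xi_\alpha\|^2\in\mathcal C_2$. Indeed, $1-\sum_i|\alpha_i|\|\xi_i\|^2\in\mathcal C_2$. Also, $\sum_i|\alpha_i|\|\xi_i\|^2-\|\xi_\alpha\|^2$ is a nonnegative quadratic form, and hence a sum of squares.

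**(C4)** Suppose $s-a$ and $b-s$ lie in $\mathcal C_2$. If a univariate polynomial $P$ of degree $m$ is nonnegative on $[a,b]$, then $P(s)\in\mathcal C_{2m}$. This follows from the Markov–Lukács theorem. That theorem writes $P$ as a sum of terms of degree at most $m$, each a square times one of $1$, $s-a$, $b-s$ and $(s-a)(b-s)$.

In particular, $\Pi_j^z$ and $1-\Pi_j^z$ lie in $\mathcal C_{2rk_0}$. Since $\sum_j\Pi_j^z=1$, the vector $p(z)$ is a probability vector and $0\le q\le1$.

**(C5)** Each functional in a feasible point takes values in $[-1,1]$ on monomials. To see this, write a monomial as $PP'$, with both factors monomials of degree at most $k/2$. By (C1), $1-P^2$ and $1-P'^2$ lie in $\mathcal C_k$. Now use

$$2(1\pm PP')=(P\pm P')^2+(1-P^2)+(1-P'^2),$$

together with the fact that each functional is at most $1$ on the constant $1$.

## Appendix B. Proof of Lemma 7

Fix a cell that completes $T$ rounds. For an active $\alpha$ and $\|\zeta\|\le2$, write $s=\|\xi_\alpha-\zeta\|^2$. Call $(\alpha,\zeta)$ *heavy* in a round if that round's solution satisfies

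$$\tilde{\mathbb E}\big[(13-s)^t(\theta^2-s)\big]>0 .$$

**Claim 1.** *The polynomial $13-s$ is a nonnegative combination of basic polynomials for $\alpha$. Each pair $(\alpha,\zeta)$ is heavy in at most one round.*

*Proof.* Let $\sigma$ be uniform on $S$. For any $w$, we have $\mathbb E(\sigma\cdot w)^2=\|w\|^2$ and $\mathbb E(\sigma\cdot w)^4\le3\|w\|^4$. Hölder's inequality then gives $\mathbb E|\sigma\cdot w|\ge\|w\|/\sqrt3$.

The compact convex set $\{\mathbb E[\psi(\sigma)\sigma]:\psi\text{ odd},\ |\psi|\le1\}$ has support function $\mathbb E|\sigma\cdot w|$. It therefore contains $\zeta/4$. For the corresponding $\psi$,

$$\mathbb E\big[(1+\psi(\sigma))(1+\sigma\cdot\xi_\alpha)^2\big]=1+\|\xi_\alpha\|^2+\tfrac12\zeta\cdot\xi_\alpha .$$

Multiply by $4$ and add $5(1-\|\xi_\alpha\|^2)+(4-\|\zeta\|^2)$. The result is $13-s$, which proves the first assertion.

Now suppose the pair is heavy in some round. Expanding $(13-s)^t$ gives a product $Q$ of $t$ basic polynomials with $\theta^2\tilde{\mathbb E}[Q]>\tilde{\mathbb E}[Qs]\ge0$. So Step 1 lists $(\alpha,m)$ with $m=\tilde{\mathbb E}[Q\xi_\alpha]/\tilde{\mathbb E}[Q]$. Since $\tilde{\mathbb E}[Q\|\xi_\alpha-m\|^2]\ge0$,

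$$\|m-\zeta\|^2\le\tilde{\mathbb E}[Qs]/\tilde{\mathbb E}[Q]<\theta^2 .$$

The parallelogram law gives

$$s-\theta^2=\tfrac12\big(\|\xi_\alpha-m\|^2-4\theta^2\big)+\tfrac12\|\xi_\alpha+m-2\zeta\|^2+\big(\theta^2-\|m-\zeta\|^2\big).$$

Multiply by $(13-s)^t\in\mathcal C_{2t}$. By (P4) and positivity, the pair is not heavy in any later round. ∎

**Claim 2.** *Suppose $\Pi,1-\Pi\in\mathcal C_{4rk_0}$, $\tilde{\mathbb E}[\Pi]\ge\nu$ and $\tilde{\mathbb E}[\Pi s]\le\frac14\theta^2\tilde{\mathbb E}[\Pi]$. Then $(\alpha,\zeta)$ is heavy.*

*Proof.* Consider the univariate polynomial

$$D(s)=2\Big(\frac{13-s}{13-\theta^2/2}\Big)^t\Big(1-\frac s{\theta^2}\Big).$$

It is at least $1$ on $[0,\theta^2/2]$ and nonnegative on $[\theta^2/2,\theta^2]$. On $[\theta^2,13]$ it is at least $-26\theta^{-2}e^{-t\theta^2/26}\ge-\nu/4$. Hence

$$D+\nu/4\ge\max\{0,\,1-2s/\theta^2\}\quad\text{on }[0,13].$$

Both $s$ and $13-s$ lie in $\mathcal C_2$. By (C1) and (C4),

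$$\tilde{\mathbb E}[D]+\tfrac\nu4\ \ge\ \tilde{\mathbb E}\big[\Pi(D+\tfrac\nu4)\big]\ \ge\ \tilde{\mathbb E}\big[\Pi(1-2s/\theta^2)\big]\ \ge\ \tfrac\nu2 .$$

So $\tilde{\mathbb E}[D]\ge\nu/4>0$. ∎

Now fix $x$ and $z$ as in the lemma. Take the ball of radius $2$ in $\operatorname{span}(z-x,u_1,\dots,u_r)$, and let $\mathcal Z$ be a $\theta/6$-net inside it with $|\mathcal Z|\le(97r)^{r+1}$. This net does not depend on the round.

Call $(j,j')\in J^r\times J^r$ *far* if $g(x,j)\not\sim g(z,j')$. Call a round *bad* if some far pair has $\tilde{\mathbb E}[\Pi_j^x\Pi_{j'}^z]\ge\nu$.

**Claim 3.** *In every bad round, some pair in $\mathcal A\times\mathcal Z$ with active first component is heavy.*

*Proof.* Take a far pair witnessing that the round is bad. Put $\Pi=\Pi_j^x\Pi_{j'}^z$, and define

$$\mathbb E'[P]=\tilde{\mathbb E}[\Pi P]/\tilde{\mathbb E}[\Pi],\qquad \overline W=\mathbb E'[W].$$

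The functional $\mathbb E'$ is nonnegative on $\mathcal C_4$. Hence $(\mathbb E'\|\cdot\|^2)^{1/2}$ is a seminorm on affine vector-valued functions, and it dominates $\|\mathbb E'[\cdot]\|$. By (P1), $\mathbb E'\|W^\top w\|^2=\|w\|^2$ for all $w$. Thus $\|\overline W\|_{\rm op}\le1$.

*The estimates are accurate for $\overline W$.* By Lemma 6, the polynomial

$$\lambda^2\pi_{j_i}(s)+16\eta-\pi_{j_i}(s)(s-j_i)^2$$

is nonnegative on $[-2,2]$. Substitute $s=\xi_i\cdot x$, multiply by the other $2r-1$ factors of $\Pi$, and apply $\tilde{\mathbb E}$. The product of those factors has value at most $1$ by (C1). Therefore

$$\mathbb E'(\xi_i\cdot x-j_i)^2\le\lambda^2+16\eta/\nu<4\lambda^2 .$$

Since $\xi_i\cdot x-j_i=c_i\cdot(Wx-v(x,j))$, we obtain $\overline Wx-v(x,j)\in2\mathcal E$. In the same way, $\overline Wz-v(z,j')\in2\mathcal E$. Both estimates have norm at most $3$, so rounding to $G$ moves each by at most $\tau/8$.

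*The attack reveals a direction.* Put $b=\overline W(z-x)$, so that $\|b\|\le\gamma'$. Because the pair is far, there is $e\in5\mathcal E$ with $\|b+e\|>\gamma_1$. Define $\kappa>0$ by

$$\kappa^2=\gamma_1^2-\|b\|^2\ge\gamma_1^2-\gamma'^2\ge\Delta^2/4 .$$

Since $\|e\|\le\Delta/200$, we get $2b\cdot e>\kappa^2-\|e\|^2\ge\kappa^2/2$. In particular, $b\ne0$.

Write $b=A\sum_i\alpha_ic_i$ with $A>0$ and $\|\alpha\|_1=1$. Then $10\lambda A\ge2b\cdot e>\kappa\Delta/4$. It follows that

$$\frac\kappa A<\frac{40\lambda}\Delta<\frac\theta6,\qquad \Big\|\sum_i\alpha_ic_i\Big\|\le\frac1A\le\frac{\theta}{6\kappa}\le\frac1{12\Delta}.\tag{3}$$

Put $\zeta=(z-x)/A-\sum_i\alpha_iu_i$. Then $A(\xi_\alpha-\zeta)=W^\top b-(z-x)$, and

$$A^2\,\mathbb E'\|\xi_\alpha-\zeta\|^2=\|b\|^2-2b\cdot\overline W(z-x)+\|z-x\|^2=\|z-x\|^2-\|b\|^2\le\kappa^2 .$$

Thus $\xi_\alpha-\zeta$ has seminorm less than $\theta/6$. Together with (C3), this gives $\|\zeta\|\le2$.

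*Passing to the nets.* Choose $\hat\alpha\in\mathcal A$ and $\hat\zeta\in\mathcal Z$ with $\|\hat\alpha-\alpha\|_1\le\theta/6$ and $\|\hat\zeta-\zeta\|\le\theta/6$. By (3) and $\|c_i\|\le2r/\Delta$, we have $\|\sum_i\hat\alpha_ic_i\|\le1/(6\Delta)$. So $\hat\alpha$ is active.

By (C3) and the triangle inequality, $\xi_{\hat\alpha}-\hat\zeta$ has seminorm at most $\theta/2$. Claim 2 now applies. ∎

By Claims 1 and 3, at most $|\mathcal A||\mathcal Z|\le\epsilon T$ rounds are bad. In any round, put

$$\omega=\sum_{(j,j')\text{ far}}\tilde{\mathbb E}[\Pi_j^x\Pi_{j'}^z].$$

Always $\omega\le1$, and in a round that is not bad, $\omega\le\nu|J|^{2r}=\epsilon$. Hence the average of $\omega$ over the rounds is at most $2\epsilon$.

Finally, apply (P3) to the pairs that are not far and (P2) to those that are:

$$\begin{aligned}\sum_a\ell_d(a,y)p_a(z)&=\sum_{j,j'}\sum_a\ell_d(a,y)\,\Lambda_{g(z,j'),a}[\Pi_j^x\Pi_{j'}^z]\\&\le\sum_{j,j'}\Gamma_{g(x,j),y}[\Pi_j^x\Pi_{j'}^z]+\omega\ =\ q(x,y)+\omega .\end{aligned}$$

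Averaging over the rounds proves Lemma 7. ∎

## Appendix C. Proof of Lemma 8

**Depth.** In (2), some coefficient satisfies $2r|\alpha_i|\ge2$. Replacing that $c_i$ by $c$ at least doubles the absolute determinant, so each child's determinant is at least twice its parent's. The determinant is $1$ at the root. It never exceeds $(2r/\Delta)^r$, by Hadamard's inequality. This proves the depth bound.

**Projection.** Let $h(z)=H(W_0z)$ with $W_0W_0^\top=I$. Since $\operatorname{tr}\Sigma\le1$, every eigenvalue of $\Sigma$ after the first $n_0$ is at most $1/n_0$. By Weyl's inequality, every unit vector $w\perp V$ satisfies $w^\top\Sigma w\le3/n_0$.

Let $W_V$ be the matrix of $W_0$ restricted to $V$, and put

$$W^*=\big[\,W_V,\ (I-W_VW_V^\top)^{1/2}\,\big]\in\mathbb R^{r\times N}.$$

Then $W^*W^{*\top}=I$ and $\mathbb E\|W_0x-W^*\bar x\|^2\le3r/n_0$. By Markov's inequality, with probability at least $1-\epsilon$,

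$$\|W_0x-W^*\bar x\|\le\tau/8.\tag{4}$$

**A feasible point.** Take a deepest cell containing $W^*$. Every pair $(\alpha,m)$ listed in this cell satisfies $\|\xi_\alpha(W^*)-m\|\ge2\theta$. Otherwise the pair (2) would satisfy

$$\|W^{*\top}c-u\|=2r\|\xi_\alpha(W^*)-m\|<1,$$

and the corresponding child would contain $W^*$.

Let $\tilde{\mathbb E}$ be evaluation at $W^*$, and put

$$\Lambda_{g,a}=\mathbb 1_{\{H(g)=a\}}\,\tilde{\mathbb E},\qquad \Gamma_{g,y}=\Big(\max_{g':\,g\sim g'}\ell_d(H(g'),y)\Big)\tilde{\mathbb E},$$

where an empty maximum is $0$. This point satisfies (P1)–(P4) in every round. Hence the cell completes $T$ rounds.

**Its value.** Fix $x$ satisfying (4). The numbers $\Pi_j^{\bar x}(W^*)$ form a product distribution on $J^r$. With probability at least $1-r|J|\eta\ge1-\epsilon$ under this distribution,

$$e=W^*\bar x-v(\bar x,j)\in\mathcal E .$$

For such $j$, put $g=g(\bar x,j)$. If $g\sim g'$, then

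$$\|g'-W_0x\|\le\|g'-g-e\|+\|g-v(\bar x,j)\|+\|W^*\bar x-W_0x\|\le\gamma_1+\tfrac\tau4+\tfrac\tau8+\tfrac\tau8=\gamma .$$

So $g'=W_0z$ for some $z\in B(x,\gamma)$, and $\ell_d(H(g'),y)\le\ell_d^\gamma(h;x,y)$.

Therefore $q(\bar x,y)\le\ell_d^\gamma(h;x,y)+\epsilon$ whenever (4) holds. Since $q\le1$ always, $\mathbb E\,q\le\mathcal R^\gamma(h)+2\epsilon$. Estimation adds at most $\epsilon$. ∎

## Appendix D. Proof of Lemma 9

For distinct labels, $f_y+f_{y'}\le0$. So at most one score exceeds $\rho$, and $h_\rho$ is well defined.

Fix $(x,y)$ and $z\in B(x,\gamma')$. Let $a=\bar p_y(\bar z)$, and let $b$ be the total probability of the other labels. Then $f_y(z)=a-b$. By Lemma 7 and $d\le1-d$,

$$q^+(x,y)\ \ge\ d-da+(1-d)b\ \ge\ \max\{d-d\,f_y(z),\ d-(1-d)f_y(z)\}.$$

If $q^+<d(1-\rho)$, then $f_y>\rho$ on the whole ball, and the robust loss is $0$.

If $q^+\le d+(1-d)\rho$, then $f_y\ge-\rho$ on the whole ball. No wrong label is then predicted, and the robust loss is at most $d$.

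In the remaining case, $U_\rho=1$. Finally,

$$\int_0^1U_\rho\,d\rho=\min\{q^+,d\}+\min\{(q^+-d)_+,\,1-d\}\le q^+ .\qquad∎$$

## Appendix E. Proofs of Theorem 1 and Corollary 2

**Risk.** Suppose all estimates are accurate. By Lemma 8, the cell chosen in Step 3 has $\mathbb E\,\bar q\le\mathrm{OPT}_\gamma+4\epsilon$. Thus $\mathbb E\,q^+\le\mathrm{OPT}_\gamma+6\epsilon$.

Both indicators in $U_\rho$ are monotone in $\rho$. So the average of $U_\rho$ over the grid exceeds its integral by at most $\epsilon$. Choosing $\rho$ from estimates costs another $2\epsilon$. By Lemma 9, the output is certified and $\mathbb E\,U\le\mathrm{OPT}_\gamma+9\epsilon$. Running the algorithm with $\epsilon/9$ gives the stated bound.

**Time.** Put $L=\log(2r/(\epsilon\Delta))$. Since $\tau\ge\Delta^2/2$,

$$\log N=O(L),\quad \log|G|+\log T=O(rL),\quad t=O(r^3L),\quad k=O(r^{7/2}L/\Delta).$$

A cell lists at most $T|\mathcal A|(|S|+2)^t=\exp(O(r^3L^2))$ pairs. There are $\exp(O(kL))$ monomials, so each program has size

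$$M=\operatorname{poly}(K)\exp(O(r^{7/2}L^2/\Delta)).$$

By the depth bound, the number of cells is

$$\exp\big(O(r^4L^2\log(2r/\Delta))\big)\le\exp\big(O(r^5L^2/\Delta)\big).$$

**Estimates.** Each $\pi_j$ is bounded by $1$ on $[-2,2]$, so its coefficients are at most $\exp(O(k_0))$ in absolute value. Hence each coefficient of the objective is the mean of a known function bounded by $\exp(O(kL))$. By (C5), estimating every coefficient to within $\epsilon/M$ gives the uniform accuracy required in Step 1.

The entries of $\Sigma$ and the means in Step 3 are also statistical queries. Fresh samples for each query, Hoeffding's inequality and a union bound give confidence $1-\delta$ within time (1).

**Numerical precision.** The preceding appendices use exact solutions. By (C5), the variables can be restricted to a cube. Relax the constraints by $\chi$. If the original program is feasible, the ellipsoid method finds a point of the relaxed program with value at most the original optimum plus $\chi$, in time $\operatorname{poly}(M,\log(1/\chi))$ (Grötschel et al., 1988).

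Every use of positivity above involves a product of explicit identities and Markov–Lukács representations. Their coefficients are at most $\exp(\operatorname{poly}M)$, because each term of such a representation is bounded on its interval by the polynomial it represents.

The proofs divide by values of $\tilde{\mathbb E}$ in only two places. In Claim 3, the denominator is at least $\nu$. In Claim 1, the weights in the expansion of $(13-s)^t$ sum to at most $13^t$. The bound $\tilde{\mathbb E}[D]\ge\nu/4$ of Claim 2 then shows that only products with $\tilde{\mathbb E}[Q]\ge13^{-t}\nu/16$ need to be listed.

Every error is therefore at most $\chi^{\Omega(1)}\exp(\operatorname{poly}M)$. For a suitable $\log(1/\chi)=\operatorname{poly}M$, these errors are absorbed by the slack in Claims 2 and 3 and by one more $\epsilon$ in $q^+$. This proves Theorem 1. ∎

**Proof of Corollary 2.**

(a) Run the algorithm with $d=1/2$. Form two classifiers by replacing every rejection with the first label or with the second label. At an example with label $y$, the classifier that substitutes $y$ can err only if the second indicator in $U_\rho$ equals $1$. The other can err only if the first indicator equals $1$. These two computable error bounds average to $U_\rho$. Return the classifier whose bound has the smaller estimated mean, and rescale $\epsilon$.

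(b) The best rank-$r$ approximation of $A$ has operator-norm error at most $B/\sqrt r\le1/4$, or zero error if $r=n$. On $B(0,2)$, it changes each score by at most $1/2$. The classifier that takes the largest of the new scores lies in $\mathcal H_r$. It is correct wherever the original margin exceeds $1$.

(c) Let $\tau=\epsilon\beta$. The function $\gamma\mapsto\mathrm{OPT}_\gamma$ is nondecreasing with values in $[0,1]$, so

$$\int_0^{1/2}(\mathrm{OPT}_{\gamma+\tau}-\mathrm{OPT}_\gamma)\,d\gamma\le\tau .$$

The integrand therefore exceeds $\epsilon$ only on a set of measure at most $\beta$. Apply Theorem 1 with radii $\gamma+\tau$ and $\gamma$. ∎

## Appendix F. Proofs of Theorems 3 and 4

**A family of distributions.** Let $\mathcal Y=\{\pm1\}$, and let $l\equiv1\pmod4$ be a positive integer. Under $\mathcal P_0$, the vector $\omega$ is uniform on $\{\pm1\}^{2l}$, and independently $y=1$ with probability $1-d$. Under $\mathcal P_0$, every decision rule based on $\omega$ has expected loss at least $d$.

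For each $l$-element subset $I$ of the coordinates, put $\chi_I=\prod_{i\in I}\omega_i$. Let $\mathcal P_I$ have density $1+y\chi_I/2$ with respect to $\mathcal P_0$. There are $\binom{2l}l\ge2^l$ such sets, and all the $\mathcal P_I$ have the same label marginal as $\mathcal P_0$.

Take $n=2l+1$ and an angle $\varphi\in(0,\pi/4]$. Define

$$o(\omega)=\Big(\frac12,\ \frac{\omega}{8\sqrt{2l}}\Big),\qquad w_I=\Big(\cos\varphi,\ \frac{\sin\varphi}{\sqrt l}\mathbf 1_I\Big),\qquad \rho=\frac{\cos\varphi}2 .$$

The input is $x=o(\omega)+y\gamma'u$, where $u$ is a unit vector chosen below so that

$$\gamma'\,w_I\cdot u+\frac{\sin\varphi}{12\,l}\ge\gamma.\tag{5}$$

Then $\|x\|\le1$ and $o(\omega)\in B(x,\gamma')$.

Consider the linear reject option classifier $(w_I,\rho)$. We have

$$w_I\cdot x-\rho=\frac{\sin\varphi}{8\sqrt2\,l}\sum_{i\in I}\omega_i+y\gamma'\,w_I\cdot u .$$

On $B(x,\gamma)$, its score is at least $\rho-1/8-2\gamma>-\rho$, so it never predicts $-1$.

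Let $\mathrm{Maj}=\operatorname{sign}\sum_{i\in I}\omega_i$. If $\mathrm{Maj}=y$, then (5) gives $y(w_I\cdot x-\rho)>\gamma$. In that case the robust loss is $0$ for $y=1$ and $d$ for $y=-1$. Otherwise it is at most $d$ and $1$, respectively.

The top Fourier coefficient of majority (O'Donnell, 2014, Theorem 5.19) is

$$\mu=\mathbb E_0[\mathrm{Maj}\,\chi_I]=2^{1-l}\binom{l-1}{(l-1)/2}\ge\frac1{\sqrt{2l}} .$$

Hence $\mathcal P_I(\mathrm{Maj}\ne y\mid y)=1/2-\mu/4$, and

$$\mathrm{OPT}_\gamma^{\rm lin}\le d^2+2d(1-d)\Big(\frac12-\frac\mu4\Big)=d-\frac{d(1-d)\mu}2\le d-\frac d{6\sqrt l}.\tag{6}$$

**Proof of Theorem 3.** Let $l$ be the largest admissible integer with $l\le1/(17\Delta)$. Let $u$ be the first coordinate vector, and let $\sin\varphi=\Delta/(\sqrt2\gamma)$. Then

$$\gamma'\cos\varphi\ge\gamma'^2/\gamma=\gamma-\Delta^2/\gamma,\qquad \frac{\sin\varphi}{12l}\ge\Delta^2/\gamma .$$

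So (5) holds. With $\epsilon=d\sqrt\Delta/3$, inequality (6) gives $\mathrm{OPT}_\gamma^{\rm lin}\le d-2\epsilon$.

Here $x$ is a function of $(\omega,y)$ that does not depend on $I$. The functions $y\chi_I$ are orthonormal under $\mathcal P_0$. By Bessel's inequality, every $\psi$ with $|\psi|\le1$ satisfies

$$\sum_I(\mathbb E_I\psi-\mathbb E_0\psi)^2\le1/4 .$$

So the two means differ by more than $2^{-l/3}$ for at most $2^{2l/3}/4$ sets $I$.

Consider an algorithm making at most $2^{l/3}-1$ queries of tolerance $2^{-l/3}$. Fix its random choices, answer each query with its $\mathcal P_0$ mean, and let $\hat h$ be the output. Apply the preceding bound to each query and to $\ell_d(\hat h(o(\omega)),y)$. For at least three quarters of the sets $I$, all the answers are valid for $\mathcal P_I$ and

$$\mathcal R^{\gamma'}(\hat h)\ge\mathbb E_I\,\ell_d(\hat h(o(\omega)),y)\ge d-2^{-l/3}.$$

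For small $\Delta$, the right side exceeds $d-\epsilon\ge\mathrm{OPT}_\gamma^{\rm lin}+\epsilon$. Averaging over the random choices gives a set $I$ on which the algorithm fails with probability at least $3/4$. ∎

**Proof of Theorem 4.** Let $l$ be the largest admissible integer with $l\le1/(17\tau)$. Take $\varphi=\pi/4$ and $u=w_I$. Then (5) holds. Every constant classifier has risk at least $d$, so (6) proves the second assertion for every $I$.

Let $P$ be the orthogonal projection onto $\{F\circ o:F\in\mathcal F\}$ in $L^2$ of the cube. Since $\sum_I\|P\chi_I\|_{L^2}^2\le M$, some $I$ has $\|P\chi_I\|_{L^2}\le\sqrt M\,2^{-l/2}$. Fix this $I$.

Let $s_0$ minimize $\mathbb E_0\,\phi(s,y)$ over $s\in\mathcal T$. By optimality, there are subgradients $b_y$ of $\phi(\cdot,y)$ at $s_0$, of norm at most $1$, such that $\mathbb E_0[b_y]\cdot(s-s_0)\ge0$ for all $s\in\mathcal T$. Put $b=\mathbb E_0[y\,b_y]$, so that $\|b\|\le1$.

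The surrogate risk of any admissible $f$ is at least

$$\begin{aligned}\mathbb E_I\,\phi(f(o),y)&\ge\mathbb E_I\,\phi(s_0,y)+\mathbb E_I[b_y\cdot(f(o)-s_0)]\\&\ge\mathbb E_I\,\phi(s_0,y)+\tfrac12\mathbb E_0[\chi_I\,b\cdot(f(o)-s_0)].\end{aligned}$$

The function $b\cdot(f-s_0)$ lies in $\mathcal F$ and is bounded by $B$. So the last term is at least $-\frac12B\sqrt M\,2^{-l/2}$. The constant score $s_0$ therefore satisfies the first assertion. ∎

## Appendix G. Proof of Theorem 5

Under the randomized Exponential Time Hypothesis, a maximum independent set in an $m$-vertex graph of maximum degree $3$ cannot be found in time $2^{o(m)}$ (Impagliazzo et al., 2001; Johnson and Szegedy, 1999). Subdividing every edge twice raises the independence number by the number of edges and gives an explicit proper 3-colouring. So we may assume that such a colouring is given. Let $X$ be the vertex set, with $|X|=m$, and let $a^*$ be the independence number.

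**Weights.** Put $b=(1-d)/d<1$. Give each $v\in X$ weight $1$. Attach to it a new leaf of weight $b$ and a different colour. Write $w$ for weight and $\partial I$ for the set of neighbours of $I$. For an independent set $I$ of the enlarged graph, define

$$\mathrm{gain}(I)=d\,w(I)-(1-d)\,w(\partial I).$$

Consider a vertex together with its leaf. They contribute $d-(1-d)b=1-b$ if the vertex is in $I$. They contribute $db-(1-d)=0$ if the leaf is in $I$, and at most $0$ otherwise. Hence

$$\mathrm{gain}(I)\le(1-b)|I\cap X|.$$

A maximum independent set of $X$, together with the leaves of all other vertices, has gain exactly $(1-b)a^*$.

**Embedding.** The enlarged graph has maximum degree at most $4$. So the identity plus one quarter of its adjacency matrix is the Gram matrix of a family of unit vectors. Halve these vectors. Adjacent vertices are then at distance $\sqrt{3/8}$, and all other pairs are at distance $\sqrt{1/2}$.

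By the Johnson–Lindenstrauss lemma, a random projection to dimension $r=\lceil C\log_2m\rceil$ preserves these distances and the norms to within $1\%$, with high probability. Here $C\ge2$ is a suitable constant. The projected points lie in the unit ball. Adjacent points are within $0.62=2\gamma'$ of each other, and all other pairs are more than $0.68=2\gamma$ apart.

Use the colours as labels, and sample the points in proportion to their weights. The total weight is $Z=(1+b)m$.

**The benchmark.** Given an independent set $I$, predict each member's label on its $\gamma$-ball and reject elsewhere. These balls are disjoint from one another and from the balls of all vertices outside $I\cup\partial I$. The risk is therefore at most $d-\mathrm{gain}(I)/Z$. Since $n=r$, this classifier lies in $\mathcal H_r$. Thus

$$\mathrm{OPT}_\gamma\le d-(1-b)a^*/Z .$$

**Decoding.** Evaluate the learner's output $\hat h$ at the midpoint of every edge. Let $I$ consist of the vertices whose own label is predicted at all their incident midpoints. This set is independent. Its neighbours have robust loss $1$, and every other vertex outside $I$ has robust loss at least $d$. Hence

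$$\mathcal R^{\gamma'}(\hat h)\ge d-\mathrm{gain}(I)/Z\ge d-(1-b)|I\cap X|/Z .$$

For large $m$, we have $\epsilon=2^{-r}\le m^{-2}<(1-b)/Z$. A successful learner therefore yields $|I\cap X|=a^*$. Training and prediction time $2^{2^{o(r)}}$ would give total time $2^{m^{o(1)}}$, a contradiction. ∎
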